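# SIEVE ESTIMATES OF GENERAL RISK MEASURES FOR TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sieve estimate of the value at risk needs a model for the conditional quantile, but none for the rest of the conditional law. We determine for which risk measures this is possible, and with what accuracy. For any measurable functional from a dominated family of laws to a compact metric space, we give a formula for the minimax error attainable with a sieve of $N$ functions and a given approximation error, in the worst case over such sieves. The formula bounds the time-averaged forecast error without mixing or stationarity. For time series and for independent data alike, it is correct within a factor 50 at every sample size $n$, and exact in the limit if $(\log N)/n$ tends to a positive constant. A bounded real functional on a convex dominated family admits uniformly consistent sieve estimates if and only if it has convex level sets and is uniformly continuous in total variation. For bounded losses with arbitrary densities, the only law-invariant coherent risk measures with this property are expectiles.

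## 1. Introduction

A risk manager has to report one number about tomorrow's loss, and would like to do so without modelling its whole distribution. Let $Y_t$ be the loss of an asset at time $t$, and let $P_t$ be its conditional law given the information $\mathbf I_{t-1}$. A risk measure is a functional $T$ of this law, and the quantity to be forecast is

$$\theta_t=T(P_t).$$

The usual examples are the *value at risk* $q_\alpha(P)$, which is exceeded with probability $\alpha\in(0,1)$, and the *expected shortfall*

$$es_\alpha(P)=\min_a\Big\{a+\frac1\alpha\int (y-a)^+P(dy)\Big\}.\tag{1}$$

The minimum is attained at $q_\alpha(P)$.

(Franke, Stockis and Tadjuidje 2007) estimate the value at risk by minimizing the criterion of (Koenker and Bassett 1978) over a sieve, i.e. over a growing class of functions of an observed variable $X_t$. They study consistency for geometrically mixing series. The sieve only has to approximate the conditional quantile. Apart from a lower bound on the density and an integrability condition, the rest of $P_t$ may depend on $X_t$ in any way. They remark that their exposition extends easily to the expected shortfall. This raises a general question: for which $T$ is a good model for $\theta_t$ alone enough to estimate $\theta_t$, and how accurately?

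The known answers concern particular methods. A functional is *elicitable* if it is the unique minimizer of an expected score. This forces its level sets to be convex (Osband 1985), and the converse holds for real functionals under regularity conditions (Steinwart *et al.* 2014). The expected shortfall is not elicitable (Weber 2006), (Gneiting 2011), but becomes so when paired with the value at risk (Fissler and Ziegel 2016). Consistent scores govern M-estimation (Dimitriadis *et al.* 2024) and multicalibration (Noarov and Roth 2023). Other procedures are not excluded by these results. For example, (Li *et al.* 2026) fit expected shortfall regressions without a parametric model for the quantile.

We answer the question for all procedures at once. We assume that the conditional laws belong to a dominated family and that $T$ is measurable with values in a compact metric space. Theorem 1 expresses the minimax error, in the worst case over sieves of $N$ functions with approximation error $\tau$, by one function $\Phi((\log N)/n,\tau)$. This function is defined through a single observation. The upper bound holds for every adapted series, and the lower bounds hold for independent data. Theorem 2 deduces a necessary and sufficient condition for uniform consistency.

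Several ideas behind the proofs come from elsewhere. Tests between convex hulls go back to (Le Cam 1973) and (Birgé 1983), moduli of continuity to (Donoho and Liu 1991), and the accounting of information to (Yang and Barron 1999) and (Russo and Van Roy 2016). Our saddle point step is of the kind used for decision problems by (Lattimore and György 2021), (Foster *et al.* 2022) and (Xu and Zeevi 2023). Concavified formulas similar to $\Phi$ give the values of repeated games with bounded entropy (Neyman and Okada 2000), (Gossner and Vieille 2002). The lower bounds combine the strong converse of (Wolfowitz 1957) with rapidly varying nuisance functions as in (Robins and Ritov 1997). To our knowledge, neither the minimax formula nor the characterization for arbitrary estimates was known.

Our results have three limitations. For dependent data we measure the average error of one-step forecasts, in a sequential setting like that of (Biau and Patra 2011). The forecasts are defined through saddle points, and we make no claim about computation. Finally, the negative results concern uniform guarantees. They do not rule out consistency without a rate for a fixed law.

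Section 2 contains the general results. Section 3 gives an oracle inequality and rates for real functionals, and section 4 classifies monetary risk measures. Section 5 treats the expected shortfall, spectral risk measures and the mode. All proofs are in section 6.

## 2. Minimax error of sieve estimates

We use the following assumptions throughout. The total variation distance is $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

**(A1)** $\mathcal P$ is a nonempty set of laws on $\mathbb R$ having densities with respect to one $\sigma$-finite measure $\nu$. $(A,\rho)$ is a compact metric space with diameter $D$. The map $T:\mathcal P\to A$ is Borel measurable for the total variation distance.

**(A2)** $(\mathbf I_t)$ is a filtration, $X_t$ is $\mathbf I_{t-1}$-measurable, and $Y_t$ is $\mathbf I_t$-measurable. The conditional law $P_t$ of $Y_t$ given $\mathbf I_{t-1}$ belongs to $\mathcal P$ almost surely.

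The variable $X_t$ may take values in any measurable space, so it may contain the whole past and the time index. A *forecaster* chooses $\hat\theta_t\in A$ from $X_1,\dots,X_t$, $Y_1,\dots,Y_{t-1}$ and independent randomization. Its error is

$$e_n=\frac1n\sum_{t=1}^nE\rho(\hat\theta_t,\theta_t).$$

If $A$ is a convex subset of a normed space, the randomization can be averaged out without increasing $e_n$.

A *sieve* $\mathbf F$ is a finite set of measurable $A$-valued functions of $x$, each with countable range. Examples are threshold functions or truncated neural networks with coefficients on a finite grid and rounded output. The sieve has *approximation error at most* $\tau$ if

$$\min_{f\in\mathbf F}\frac1n\sum_{t=1}^nE\rho(f(X_t),\theta_t)\le\tau .\tag{2}$$

We define

$$R_n(N,\tau)=\sup_{|\mathbf F|\le N}\ \inf_{\text{forecasters}}\ \sup\ e_n ,$$

where the last supremum is over all processes satisfying (A2) and (2). The forecaster knows $\mathbf F,\mathcal P,T,n$ and $\tau$.

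We define $R_n^{iid}(N,\tau)$ in the same way for the classical regression problem. There the pairs $(X_t,Y_t)$ are i.i.d., $X_t$ is uniform on $[0,1]$, and $\theta_t=\theta(X_t)$. The estimate $\hat\theta$ may use all $n$ pairs and may be randomized. Its error is $E\int\rho(\hat\theta(x),\theta(x))dx$.

A *configuration* is a random triple $(S,B,P)$ with finitely many values, where $B\in A$ and $P\in\mathcal P$, together with a variable $Y$ whose law given $(S,B,P)$ is $P$. One may think of $S$ as the known state of the market, of $P$ as the true law, and of $B$ as the value proposed by the best sieve function. The error of the best guess based on $S$ alone is

$$V=E\min_{a\in A}E\{\rho(a,T(P))\mid S\}.$$

With $I$ denoting mutual information in nats, we set

$$\Phi(r,\tau)=\sup\big\{V:\ I(B;Y\mid S)\le r,\ \ E\rho(B,T(P))\le\tau\big\},\tag{3}$$

where the supremum is over all configurations. The function $\Phi$ is bounded and nondecreasing in both arguments. It is concave, because we may choose between two configurations by a coin toss which is recorded in $S$.

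**Theorem 1.** *Assume (A1).*

a) *For all $n\ge1$, $N\ge2$ and $\tau\ge0$,*

$$\frac1{50}\,\Phi\Big(\frac{\log N}n,\tau\Big)\le R_n^{iid}(N,\tau)\le R_n(N,\tau)\le\Phi\Big(\frac{\log N}n,\tau\Big).$$

b) *If $(\log N_n)/n\to r\in(0,\infty)$, then for every $\tau\ge0$*

$$\lim_{n\to\infty}R_n^{iid}(N_n,\tau)=\lim_{n\to\infty}R_n(N_n,\tau)=\Phi(r,\tau).$$

Thus, in the worst case over sieves, dependence and nonstationarity cost at most a constant factor, and nothing in the limit b).

We call $T$ *sieve estimable* on $\mathcal P$ if $R_n(N_n,\tau_n)\to0$ whenever $(\log N_n)/n\to0$ and $\tau_n\to0$. By Theorem 1, the same notion results from using $R_n^{iid}$. Let $C_\delta(a)$ be the set of finite mixtures of laws $P\in\mathcal P$ with $\rho(T(P),a)\le\delta$.

**Theorem 2.** *Under (A1) the following are equivalent.*

(i) *$T$ is sieve estimable.*

(ii) *$\Phi(\delta,\delta)\to0$ as $\delta\downarrow0$.*

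(iii) *For each $\epsilon>0$ there is $\delta>0$ such that $\|Q-Q'\|\ge\delta$ whenever $Q\in C_\delta(a)$, $Q'\in C_\delta(b)$ and $\rho(a,b)\ge\epsilon$.*

*If $\mathcal P$ is convex, they imply*

(iv) *The level sets of $T$ are convex, and $T$ is uniformly continuous in total variation.*

*If $\mathcal P$ is convex and $A$ is a real interval with the usual distance, all four are equivalent.*

## 3. Real-valued functionals

In this section we add the assumption

**(A3)** $\mathcal P$ is convex, $A$ is a compact interval with the usual distance, and $T$ is not constant.

Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\nu$, and let

$$\omega(r)=\sup\{|T(P)-T(Q)|:\ P,Q\in\mathcal P,\ H^2(P,Q)\le r\}.$$

For sieve estimable $T$, this modulus controls the error, and the approximation error need not be known in advance.

For $\beta>0$ let $\mathbf H$ be the set of functions $[0,1]^d\to A$ whose Hölder norm of order $\beta$ is at most $C_0$, where $C_0>\max_{a\in A}|a|$.

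**Theorem 3.** *Assume (A1)–(A3). In a) and b), let $T$ be sieve estimable.*

a) *Let $f_1,\dots,f_N$ be sieve functions, not necessarily distinct, and let $r_j\in(0,1]$ satisfy $\sum_je^{-nr_j}\le1$. There is one forecaster such that, for every process and every $j$,*

$$\frac1n\sum_{t=1}^npr\big(|f_j(X_t)-\theta_t|>\omega(r_j)\big)\le r_j\quad\text{implies}\quad e_n\le11\,\omega(r_j).$$

b) *Let $\mathbf F_n$ be increasing sieves with $\log|\mathbf F_n|=o(n)$. There are forecasters, one for each $n$, with the following property. If the $X_t$ have a common law $\mu$, and $\theta_t=\theta(X_t)$ with $\theta$ in the $L^1(\mu)$-closure of $\bigcup_n\mathbf F_n$, then $e_n\to0$.*

c) *Consider the minimax error over all processes with $\theta_t=\theta(X_t)$, $\theta\in\mathbf H$. If $T$ is not sieve estimable, it is bounded away from $0$. Otherwise it is of exact order $\omega(r_n)$, where*

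$$r_n=\inf\{r>0:\ nr\,\omega(r)^{d/\beta}\ge1\}.$$

*The same holds for i.i.d. data with $X_t$ uniform on $[0,1]^d$.*

If $\omega(r)$ is of order $r^\gamma$, the rate in c) is $n^{-\gamma\beta/(\beta+\gamma d)}$. For $\gamma=1/2$ this is the familiar $n^{-\beta/(2\beta+d)}$.

The value at risk has convex level sets. On the laws on $[0,1]$ with density at least $c>0$, it satisfies $|q_\alpha(P)-q_\alpha(Q)|\le\|P-Q\|/c$. It is therefore sieve estimable on that family, with $\omega(r)\le\sqrt r/c$.

## 4. Monetary risk measures

Let $\mathcal D_L$ be the set of all laws on $[-L,L]$ with a Lebesgue density, and let $\mathcal D=\bigcup_L\mathcal D_L$. We call a measurable $T:\mathcal D\to\mathbb R$ *monetary* if

- it is nondecreasing for the stochastic order,
- shifting $P$ by $a$ adds $a$ to $T(P)$,
- $T(P)\in[a,b]$ whenever $P$ is concentrated on $[a,b]$.

A law-invariant monetary risk measure on the bounded random variables of an atomless probability space is *coherent* if it is also convex and positively homogeneous.

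**Theorem 4.** a) *A monetary $T$ is sieve estimable on every $\mathcal D_L$ if and only if, for all $P\in\mathcal D$, $T(P)$ is the root $a$ of*

$$\int\psi(y-a)P(dy)=0.\tag{4}$$

*Here $\psi:\mathbb R\to\mathbb R$ is a fixed nondecreasing function with $u\psi(u)>0$ for $u\ne0$, which is strictly increasing on at least one of $(-\infty,0)$ and $(0,\infty)$.*

b) *A law-invariant coherent risk measure is sieve estimable on every $\mathcal D_L$ if and only if it is an expectile, i.e. it is given by (4) with $\psi(u)=\gamma u^+-u^-$, $\gamma\ge1$.*

Equation (4) is the first order condition for a convex criterion. So if any procedure at all gives uniformly consistent sieve estimates of a monetary risk measure on these families, that risk measure minimizes a criterion of the Koenker–Bassett type. The value at risk is a boundary case. Its $\psi$ is constant on both half-lines, which is why it needs a lower bound on the density.

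Representations like (4) were derived from convexity of acceptance and rejection sets by (Weber 2006). Expectiles were singled out by elicitability in (Bellini and Bignozzi 2015) and (Ziegel 2016). In Theorem 4, the existence of estimates replaces those hypotheses and also supplies the required continuity.

## 5. Examples and applications

We first consider the expected shortfall. For a probability measure $m$ on $(0,1)$, let

$$T_m(P)=\int es_u(P)\,m(du)$$

be the corresponding spectral risk measure. Let $k_0\le\infty$ be the number of support points of $m$ in $(0,1)$.

**Theorem 5.** a) *Let $\mathcal P$ consist of all laws on $[0,1]$ with a Lebesgue density, let $A=[0,1]$ and $T=es_\alpha$. For all $n\ge1$, $N\ge2$, $\tau\ge0$,*

$$\frac{1-\alpha}{8-4\alpha}\le R_n^{iid}(N,\tau)\le R_n(N,\tau)\le\frac18+\frac1\alpha\Big(\sqrt{\frac{\log N}n}+2\tau\Big).$$

*The lower bound holds already for sieves of two constants, one of which is exactly correct.*

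b) *Let $\mathcal P$ consist of the laws on $[0,1]$ with density at least $c\in(0,1)$. Let $T$ be sieve estimable with values in a compact subset of $\mathbb R^k$, and suppose that $T(P)$ determines $T_m(P)$. Then $T(P)$ determines $q_u(P)$ for every support point $u\in(0,1)$ of $m$, and $k\ge k_0+1$. In particular, no such $T$ exists if $k_0=\infty$.*

*If the support is $u_1<\dots<u_{k_0}$, then $T=(q_{u_1},\dots,q_{u_{k_0}},T_m)$ is sieve estimable on this family. In the maximum norm on $[0,1]^{k_0+1}$ it satisfies*

$$R_n(N,0)\le\max(1/c,1/u_1)\sqrt{(\log N)/n}.$$

At the level $\alpha=0.025$, the error in a) stays between $0.123$ and $0.125+o(1)$ as $(\log N)/n$ and $\tau$ tend to $0$. Part b) describes the sense in which quantile sieves do extend to the expected shortfall: the value at risk must be modelled as well. The number $k_0+1$ is also the elicitation complexity found by (Frongillo and Kash 2021) among identifiable functionals. We use their concavity argument, with continuity from Theorem 2 in place of identifiability.

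The last example shows that sieve estimates can exist where no bounded score does. It complements the result of (Heinrich 2014) that the mode is not elicitable for general unimodal densities.

**Proposition 1.** *Let $\mathcal P$ consist of the densities $p$ on $[0,1]$ with Lipschitz constant at most $4$ for which there is a point $T(p)$ with*

$$p(y)\le p(T(p))-\tfrac14(y-T(p))^2\quad\text{for all }y\in[0,1].$$

*The mode $T$ is sieve estimable on $\mathcal P$. There is no bounded measurable $\varphi$ such that $T(p)$ is the unique minimizer of $a\mapsto\int\varphi(a,y)p(y)dy$ for all $p\in\mathcal P$.*

## 6. Technical results and proofs

We write $K(P,Q)$ for the Kullback–Leibler divergence and use the standard inequalities

$$\|P-Q\|^2\le H^2(P,Q)\le\min\{K(P,Q),\,2\|P-Q\|\}.$$

In a configuration, $Q_s$ and $Q_{sb}$ denote the laws of $Y$ given $S=s$ and given $(S,B)=(s,b)$. Since $I(B;Y\mid S)=EK(Q_{SB},Q_S)$, we have

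$$E\|Q_{SB}-Q_S\|\le\sqrt{I(B;Y\mid S)}.\tag{5}$$

The first lemma turns an information inequality into a forecast and a rule for updating weights.

**Lemma 1.** *For $j=1,\dots,N$ let $\mathcal P_j\subset\mathcal P$, and let $g_j:A\times\mathcal P_j\to\mathbb R$ be bounded and continuous in its first argument. Suppose that*

$$\min_{a\in A}Eg_J(a,P)\le I(J;Y)\tag{6}$$

*for every finitely supported law $\Pi$ of $(J,P)$ with $P\in\mathcal P_J$, where $Y$ has law $P$ given $(J,P)$. Let $\pi$ be a strictly positive probability vector and $\epsilon>0$.*

*Then there are a law $\zeta$ on $A$ and a measurable map $k$ from $\mathbb R$ to a finite set of strictly positive probability vectors such that*

$$\int g_j(a,P)\zeta(da)\le\int\log\frac{k_j(y)}{\pi_j}P(dy)+\epsilon\qquad\text{for all }j\text{ and }P\in\mathcal P_j.\tag{7}$$

*The finite set depends only on $N$ and $\epsilon$.*

*Proof.* We may assume that some $\mathcal P_j$ is nonempty. Choose $\eta\in(0,1)$ with $-2\log(1-\eta)\le\epsilon$. Let $\Delta$ be the set of probability vectors with all entries at least $\eta/N$. The set of $\Delta$-valued elements of $L^\infty(\nu)^N$ is convex and weak\* compact. The set of laws on $A$ is convex and weakly compact. On their product define

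$$G(\zeta,k;\Pi)=E\Big\{\int g_J(a,P)\zeta(da)-\log\frac{k_J(Y)}{\pi_J}\Big\}.$$

This function is finite, and affine in $\Pi$. It is convex and lower semicontinuous in $(\zeta,k)$, because

$$-\int\log k_j\,dP=\sup_v\int(1+\log v-vk_j)\,p\,d\nu ,$$

where $v$ runs over the measurable functions with values in $[1,N/\eta]$.

Given $\Pi$, let $\zeta$ be the point mass at a minimizer in (6), and let $k_j(y)=(1-\eta)\,pr(J=j\mid Y=y)+\eta/N$. If $\Pi_J$ is the law of $J$, then

$$E\log\frac{k_J(Y)}{\pi_J}\ge\log(1-\eta)+I(J;Y)+K(\Pi_J,\pi).$$

Hence $G\le-\log(1-\eta)$ for this choice.

By the minimax theorem of (Fan 1953), $\min\sup=\sup\min$ for a real function which is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. So one pair $(\zeta,k)$ satisfies $G\le-\log(1-\eta)$ for all $\Pi$, in particular for all point masses.

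Finally, $\Delta$ has a finite subset which contains, for each $k\in\Delta$, a vector $k'\ge(1-\eta)k$. Replace $k(y)$ by the first such vector. This costs at most another $-\log(1-\eta)$. $\square$

**Lemma 2.** *Let $f_1,\dots,f_N$ be sieve functions and $Z_t=(f_1(X_t),\dots,f_N(X_t))$. For each possible value $z$ of $Z_t$, let $\mathcal P_j^z$ and $g_j^z$ satisfy the assumptions of Lemma 1, with $g_j^z$ measurable and uniformly bounded. Let $w_j>0$, $\sum w_j\le1$ and $\epsilon>0$. There is a forecaster such that*

$$\frac1n\sum_{t=1}^nEg_j^{Z_t}(\hat\theta_t,P_t)\le\frac1n\log\frac1{w_j}+\epsilon$$

*for every $j$ and every process satisfying (A2) with $P_t\in\mathcal P_j^{Z_t}$ a.s. for $t\le n$.*

*Proof.* Start with $\pi^0=w/\sum_jw_j$. At time $t$ take the pair $(\zeta,k)$ of Lemma 1 belonging to $(\pi^{t-1},Z_t)$. Draw $\hat\theta_t$ from $\zeta$, and after observing $Y_t$ put $\pi^t=k(Y_t)$. Only countably many pairs $(\pi^{t-1},Z_t)$ occur, so this rule is measurable.

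The pair $(\pi^{t-1},Z_t)$ is $\mathbf I_{t-1}$-measurable. Therefore (7) gives

$$Eg_j^{Z_t}(\hat\theta_t,P_t)\le E\log\pi_j^t-E\log\pi_j^{t-1}+\epsilon .$$

All the logarithms are bounded. Sum over $t$ and use $\pi_j^n\le1$ and $\pi_j^0\ge w_j$. $\square$

For the lower bounds we attach an experiment to each configuration. Let $S_0,\dots,S_n$ be independent copies of $S$. Given these, let $(B_{jt},P_{jt})$, $j\le N$, $0\le t\le n$, be independent, each with the law of $(B,P)$ given $S=S_t$. Let $J$ be independent of all this and uniform on $\{1,\dots,N\}$. Draw $Y_1,\dots,Y_n$ independently from $P_{J1},\dots,P_{Jn}$. Let $\pi$ be the posterior law of $J$ given $(S_t,B_{1t},\dots,B_{Nt},Y_t)$, $1\le t\le n$, and put

$$p_*=E\max_j\pi_j .$$

This is the probability that the best guess of $J$ is correct.

**Lemma 3.** *Let a configuration satisfy $E\rho(B,T(P))<\tau$ or $E\rho(B,T(P))=0$, and let $T(P)$ take at most $k$ values. Then*

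$$R_n^{iid}(N,\tau)\ge\max\Big\{\tfrac12(1-p_*)V,\ \ V-D\sqrt{kp_*}\Big\}.$$

*Proof.* i) Divide $[0,1]$ into intervals of lengths $pr(S=s)$, and divide each interval into $M$ equal cells. For each cell $e$ in interval $s$ and each $j$, draw independently a pair $(B_{je},P_{je})$ from the law of $(B,P)$ given $S=s$. Let $f_j=B_{je}$ on $e$. Choose $J$ uniformly, and let $P_{Je}$ be the conditional law of the response for $x\in e$. This defines a random sieve and a random regression model.

The approximation error of $f_J$ is $\sum_e|e|\,\rho(B_{Je},T(P_{Je}))$. In the second case of the lemma it vanishes. In the first case it is at most $\tau$ with probability tending to $1$ as $M\to\infty$, by the law of large numbers. For each of the finitely many possible sieves take a nearly minimax estimate. Averaging shows that the Bayes error, with the $f_j$ known, is at most $R_n^{iid}(N,\tau)+o(1)$.

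ii) Write the integrated error as the error at a further independent uniform point $X_0$. With probability tending to $1$, the points $X_0,\dots,X_n$ lie in different cells. The draws in these cells are then conditionally independent. The positions within the intervals and the draws in the other cells only act as randomization. Up to $o(1)$ in total variation we are therefore in the experiment defined above, and the target is $\vartheta_J$, where $\vartheta_j=T(P_{j0})$.

Revealing all the $\vartheta_j$ can only reduce the Bayes error, and it does not change the posterior of $J$. Letting $M\to\infty$ we obtain

$$R_n^{iid}(N,\tau)\ge E\min_a\sum_j\pi_j\rho(a,\vartheta_j).\tag{8}$$

Here $(S_0,\vartheta_1,\dots,\vartheta_N)$ is independent of $\pi$, and the $\vartheta_j$ are i.i.d. given $S_0$.

iii) By the triangle inequality, the minimum in (8) is at least $\frac12\sum_{i\ne j}\pi_i\pi_j\rho(\vartheta_i,\vartheta_j)$. Conditioning on $S_0$ and $\vartheta_i$ shows $E\rho(\vartheta_i,\vartheta_j)\ge V$ for $i\neq j$. Since $E\sum_j\pi_j^2\le p_*$, the first bound follows.

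Given $S_0$ and $\pi$, the mass which $\sum_j\pi_j\delta_{\vartheta_j}$ puts on a point of conditional probability $v$ has mean $v$ and variance at most $v\sum_j\pi_j^2$. By the Cauchy–Schwarz inequality, the expected $\ell^1$-distance between this measure and the law of $\vartheta_1$ given $S_0$ is at most $\sqrt{kp_*}$. This gives the second bound. $\square$

**Lemma 4.** *Let $Q\in C_0(a)$ and $Q'\in C_0(b)$. Consider i.i.d. data with $X_t$ uniform on $[0,1]^d$, where $\theta$ is known to be the constant $a$ or the constant $b$. Every estimate has maximal error at least $\frac12\rho(a,b)(1-n\|Q-Q'\|)$.*

*Proof.* Divide the cube into $M$ cells of equal volume. Assign to each cell independently a component of the mixture $Q$, drawn according to the mixture weights. Every assignment has $\theta\equiv a$. After averaging over assignments, the law of the sample is within $n^2/M$ in total variation of that of an i.i.d. sample in which $Y_t$ has law $Q$ and is independent of $X_t$.

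Do the same with $Q'$. The two averaged laws are at distance at most $n\|Q-Q'\|+2n^2/M$. For any estimate, the integrated distances from $a$ and from $b$ add up to at least $\rho(a,b)$. So the two average errors add up to at least $\rho(a,b)(1-n\|Q-Q'\|-2n^2/M)$. Let $M\to\infty$. $\square$

**Proof of Theorem 1:** i) Let $r=(\log N)/n$, $\tau>0$ and $\epsilon>0$. As $\Phi$ is concave and nondecreasing, it has a supporting plane with nonnegative slopes at the interior point $(r,\tau)$. Increasing the first slope slightly, we find $\gamma\in\mathbb R$, $\lambda>0$ and $\kappa\ge0$ with

$$\Phi(r',\tau')\le\gamma+\lambda r'+\kappa\tau'\ \text{ for all }r',\tau'\ge0,\qquad\gamma+\lambda r+\kappa\tau\le\Phi(r,\tau)+\epsilon.\tag{9}$$

List the sieve as $f_1,\dots,f_N$, with repetitions if necessary. Put $\mathcal P_j^z=\mathcal P$ and

$$g_j^z(a,P)=\lambda^{-1}\{\rho(a,T(P))-\kappa\rho(z_j,T(P))-\gamma\}.$$

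A law $\Pi$ as in Lemma 1 defines a configuration with constant $S$ and $B=z_J$. Since $I(B;Y)\le I(J;Y)$, the first part of (9) implies (6). Apply Lemma 2 with $w_j=1/N$ and with $\epsilon/\lambda$ in place of $\epsilon$. For an index $j$ attaining the minimum in (2), it gives

$$e_n\le\gamma+\kappa\tau+\lambda r+\epsilon\le\Phi(r,\tau)+2\epsilon .$$

For $\tau=0$ use a supporting line of $\Phi(\cdot,0)$, put $\kappa=0$ and $\mathcal P_j^z=\{P:T(P)=z_j\}$, and argue in the same way. Hence $R_n(N,\tau)\le\Phi(r,\tau)$.

ii) Given a forecaster and i.i.d. data, draw $t$ uniformly from $\{1,\dots,n\}$. Let $\hat\theta(x)$ be the forecast that would be issued at time $t$ if $X_t$ were $x$. Its error equals $e_n$. Thus $R_n^{iid}\le R_n$.

iii) We *dilute* a configuration by a factor $v\in(0,1)$ as follows. With probability $1-v$, replace it by a new value of $S$, a fixed law $P$ and $B=T(P)$. This multiplies $V$, $I(B;Y\mid S)$ and $E\rho(B,T(P))$ by $v$. After dilution, a configuration admitted in (3) satisfies the assumption of Lemma 3.

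To bound $p_*$, write $I=I(B;Y\mid S)$. Let $pr_0$ be the measure under which $Y_t$ is drawn from $Q_{S_t}$, independently of $J$ and of the $B_{jt}$. The joint law of $J$ and the observations has, with respect to $pr_0$, the density

$$\Lambda=\prod_{t=1}^n\frac{dQ_{S_tB_{Jt}}}{dQ_{S_t}}(Y_t).$$

Under the true law, $\log\Lambda$ is a sum of $n$ i.i.d. integrable terms with mean $I$. Let $\hat J$ maximize $\pi_j$. Then $pr(\hat J=J)=p_*$ and $pr_0(\hat J=J)=1/N$.

Apply the inequality $EW\le E\log\Lambda+\log E_0e^W$ to $W=1_{\{\hat J=J\}}\log N$. This gives

$$p_*\log N\le nI+\log(2-1/N).\tag{10}$$

Distinguishing the cases $\Lambda>e^{nr'}$ and $\Lambda\le e^{nr'}$ gives, for every $r'$,

$$p_*\le pr(\log\Lambda>nr')+e^{nr'}/N.\tag{11}$$

iv) For a), take a configuration admitted in $\Phi((\log N)/n,\tau)$, with value $V$, and dilute it by $1/5$. We have $\log(2-1/N)\le\frac35\log N$ for all $N\ge2$. So (10) gives $p_*\le4/5$, and Lemma 3 gives $R_n^{iid}\ge\frac12\cdot\frac15\cdot\frac V5=V/50$.

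For b), take a configuration admitted in $\Phi(r,\tau)$, with value $V$, and dilute it by $v<1$. Choose $r'\in(vr,r)$. By (11) and the law of large numbers, $p_*\to0$. Lemma 3 gives $\liminf R_n^{iid}\ge vV$, and hence $\liminf R_n^{iid}\ge\Phi(r,\tau)$. The matching upper bound follows from a), because the concave function $\Phi(\cdot,\tau)$ is continuous at $r>0$. $\square$

**Proof of Theorem 2:** By Theorem 1 a) and monotonicity of $\Phi$, (ii) implies (i). The converse follows by taking $N_n=2$ and $\tau_n=(\log2)/n$.

Suppose (iii) fails for some $\epsilon$. For each $\delta$ there are $Q\in C_\delta(a)$ and $Q'\in C_\delta(b)$ with $\rho(a,b)\ge\epsilon$ and $\|Q-Q'\|<\delta$. Let $S$ be constant, let $B$ be uniform on $\{a,b\}$, and draw $P$ from the components of $Q$ or $Q'$ accordingly. Bounding $K$ by the $\chi^2$-divergence gives

$$I(B;Y)\le\int\frac{(q-q')^2}{2(q+q')}d\nu\le\|Q-Q'\|<\delta .$$

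Also $E\rho(B,T(P))\le\delta$ and $V\ge\epsilon/2-\delta$. So (ii) fails.

Suppose (iii) holds. Fix $\epsilon$ and a corresponding $\delta\le1$, and take a configuration admitted in $\Phi(r,\tau)$. Call a value $(s,b)$ *regular* if

$$\|Q_{sb}-Q_s\|<\delta/4\quad\text{and}\quad pr\big(\rho(b,T(P))>\delta\mid s,b\big)<\delta/4 .$$

For such a value, deleting the components of $Q_{sb}$ with $\rho(b,T(P))>\delta$ shows that $Q_s$ is at distance less than $\delta/2$ from $C_\delta(b)$. By (iii), regular values $(s,b)$ and $(s,b')$ therefore have $\rho(b,b')<\epsilon$. In state $s$ guess any regular $b$, if there is one. By (5) and Markov's inequality,

$$V\le\epsilon+\tau+D\big(4\sqrt r/\delta+4\tau/\delta^2\big).$$

This proves (ii).

Now let $\mathcal P$ be convex. Condition (iii) implies uniform continuity, since $P\in C_0(T(P))$. If $Q\in C_0(a)$, then also $Q\in C_0(T(Q))$, and (iii) forces $T(Q)=a$. So (iv) holds.

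Conversely, assume (iv) with $T$ real. Along a segment in $\mathcal P$, the function $T$ is continuous and its level sets are intervals. By the intermediate value theorem it stays between its values at the endpoints. Hence

$$\text{the preimage under }T\text{ of every interval is convex.}\tag{12}$$

Thus $|T(Q)-a|\le\delta$ on $C_\delta(a)$, and uniform continuity gives (iii). $\square$

**Proof of Theorem 3:** i) Divide the segment from $P$ to $Q$ into $k$ equal parts. Consecutive points have the form $(1-\frac1k)P'+\frac1kP$ and $(1-\frac1k)P'+\frac1kQ$. By joint convexity of $H^2$, their squared Hellinger distance is at most $H^2(P,Q)/k$. Therefore

$$\omega(kr)\le k\omega(r),\qquad\omega(x)\le(1+x/r)\,\omega(r)\quad(x\ge0,\ r>0).\tag{13}$$

The range of $T$ has diameter $\omega(2)>0$. So $\omega(r)>0$ for $r>0$, and $\omega(2)\le3\omega(r)/r$ for $r\le1$. If $T$ is sieve estimable, then (12) holds and $\omega(r)\to0$ as $r\to0$.

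ii) For a), put $\mathcal P_j^z=\mathcal P$ and

$$g_j^z(a,P)=\frac{r_j}{\omega(r_j)}|a-T(P)|-4r_j-5\cdot1_{\{|z_j-T(P)|>\omega(r_j)\}} .$$

We verify (6) with $a=T(Q)$, where $Q\in\mathcal P$ is the law of $Y$. Fix $j$ and write $r=r_j$. Let $Q_j$ be the law of $Y$ given $J=j$, and let $v$ be the conditional probability that $|z_j-T(P)|>\omega(r)$.

If $v<1$, let $Q_j'$ be the normalized mixture of the remaining components of $Q_j$. Then $H^2(Q_j,Q_j')\le2v$. By (12), $T(Q_j')$ is within $2\omega(r)$ of $T(P)$ for each remaining component $P$. By (13),

$$\begin{aligned}E\{|T(Q)-T(P)|\mid J=j\}&\le v\,\omega(2)+2\omega(r)+\omega(2v)+\omega(K(Q_j,Q))\\&\le\frac{\omega(r)}r\big\{4r+5v+K(Q_j,Q)\big\}.\end{aligned}$$

The final bound also holds if $v=1$. Thus $E\{g_j^z(a,P)\mid J=j\}\le K(Q_j,Q)$, and averaging over $j$ gives (6). Lemma 2 with $w_j=e^{-nr_j}$ and $\epsilon=\min_jr_j$ now gives $e_n\le(4+5+1+1)\,\omega(r_j)$ under the condition in a).

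iii) For b), choose integers $k_n\to\infty$ with $k_n\log(k_n|\mathbf F_n|)\le n$ for large $n$. Apply a), listing each $f\in\mathbf F_n$ with each of the values $r=1/k$, $k\le k_n$. For fixed $k$, Markov's inequality provides $f\in\bigcup_n\mathbf F_n$ with $\mu(|f-\theta|>\omega(1/k))\le1/k$. Hence $\limsup e_n\le11\omega(1/k)$ for every $k$.

iv) We turn to c). If $T$ is not sieve estimable, then condition (iv) of Theorem 2 fails. So there is $\epsilon>0$ such that, for each $n$, some $Q\in C_0(a)$ and $Q'\in C_0(b)$ satisfy $|a-b|\ge\epsilon$ and $\|Q-Q'\|\le1/(2n)$. As $\mathbf H$ contains the constants, Lemma 4 gives the lower bound $\epsilon/4$. Here and below, step ii) of the proof of Theorem 1 transfers lower bounds from i.i.d. data to forecasts, and upper bounds in the other direction.

Let $T$ be sieve estimable. Then $0<r_n\to0$. By (Kolmogorov and Tikhomirov 1961), there is an integer $C$ such that, for $\delta\le D$, the class $\mathbf H$ has a uniform $\delta$-net of at most $\exp(C\delta^{-d/\beta})$ functions. After rounding and enlarging $C$, we may take them to be sieve functions. For $\delta=\omega(2r_n)$ the logarithm of their number is at most $2Cnr_n$. For large $n$, part a) with $r_j=2Cr_n$ gives $e_n\le22C\,\omega(r_n)$.

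v) For the lower bound put $r=r_n/2$ and $\delta=\omega(r)\ge\omega(r_n)/2$. Then $nr\delta^{d/\beta}<1$. Choose $P,Q\in\mathcal P$ with $H^2(P,Q)\le r$ and $T(Q)-T(P)\ge\delta/2$. For $0\le v\le\delta/2$ let $P^v$ be the first point on the segment from $P$ to $Q$ with $T(P^v)=T(P)+v$. Its position is monotone, hence measurable, in $v$. We have $P^0=P$ and $H^2(P,P^v)\le r$.

Divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil4^{1/d}\delta^{-1/\beta}\rceil$. On cube $i$ place a rescaled copy $h_i$ of a fixed smooth nonnegative bump, with height $c_1\delta$. Since $\delta M^\beta$ is bounded, we can fix $c_1\in(0,1/2]$ such that

$$\theta_\sigma=T(P)+\sum_i\sigma_ih_i\in\mathbf H\qquad\text{for all }\sigma\in\{0,1\}^{M^d}.$$

Let the response at $x$ have law $P^v$ with $v=\sum_i\sigma_ih_i(x)$. Changing one $\sigma_i$ changes the law of the sample by at most $nrM^{-d}\le1/4$ in squared Hellinger distance, hence by at most $1/2$ in total variation. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimate of $\sigma$ then has maximal expected Hamming error at least $M^d/4$. Decoding each $\sigma_i$ by the nearer of the two alternatives in $L^1$ shows that the minimax error is at least $M^d\|h_1\|_1/8$. This is a constant multiple of $\delta$. $\square$

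**Proof of Theorem 4:** i) Suppose that $T$ is sieve estimable on every $\mathcal D_L$. We identify laws with densities, and put $T(p)=T(p/\int p)$ for nonzero $p\ge0$. Let $u_+$ and $u_-$ be the uniform densities on $[1,2]$ and $[-2,-1]$. Fix $L\ge3$, and let

$$K_\pm=\{p\in L^1[-L,L]:\ p\ge0,\ p\ne0,\ \pm T(p)>0\}.$$

By (12) these are disjoint convex cones, so the convex set $K_+-K_-$ does not contain $0$. It contains an $L^1$-ball around $u_+-u_-$. Indeed $u_+-u_-+h=(u_++h^+)-(u_-+h^-)$, and $T$ is continuous.

By the Hahn–Banach theorem there is a nonzero functional $\ell(p)=\int\psi p$, $\psi\in L^\infty[-L,L]$, which is nonnegative on $K_+-K_-$. By scaling, $\ell\ge0$ on $K_+$ and $\ell\le0$ on $K_-$. Because of the ball, $\ell(u_+)>\ell(u_-)$.

For small $t>0$ we have $u_++tu_-\in K_+$ and $u_-+tu_+\in K_-$. This forces $\ell(u_+)>0>\ell(u_-)$. If $p\in K_+$, then $p+tu_-\in K_+$ for small $t>0$, so $\ell(p)>0$. Similarly $\ell<0$ on $K_-$. If $p\in\mathcal D_{L-1}$ has $T(p)=0$, its small translates to the right and left lie in $K_+$ and $K_-$ and converge to $p$ in $L^1$. Hence $\ell(p)=0$. We have shown

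$$\operatorname{sgn}\ell(p)=\operatorname{sgn}T(p)\qquad\text{on }\mathcal D_{L-1}.\tag{14}$$

ii) Normalize $\ell(u_-)=-1$. Then (14) determines $\ell$ on $\mathcal D_{L-1}$. If $T(p)>0$, then $\ell(p)$ is the unique $t$ with $T(p+tu_-)=0$. If $T(p)<0$, then $-\ell(p)/\ell(u_+)$ is the unique $t$ with $T(p+tu_+)=0$. So the functions obtained for different $L$ fit together. They give one locally bounded $\psi$, unique a.e. up to a positive factor, for which (14) holds on $\mathcal D$.

Let $p$ be uniform on an interval and let $p'$ be a translate to the right. Choose a nonnegative combination $u$ of $u_+$ and $u_-$ with $\ell(p+u)=0$. Then $T(p'+u)\ge T(p+u)=0$, so $\ell(p')\ge\ell(p)$. Thus all moving averages of $\psi$ are nondecreasing, and $\psi$ has a nondecreasing right-continuous version. Applying (14) to uniform laws gives $u\psi(u)>0$ for real $u\ne0$.

By translation, $\int\psi(y-a)P(dy)$ has the sign of $T(P)-a$. So $T(P)$ is the only root of (4). If $\psi$ were constant on an interval in each half-line, a suitable mixture of the uniform laws on their middle thirds would have a whole interval of roots. This proves necessity in a).

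iii) Conversely, let $\psi$ be as stated. By symmetry we may assume that it is strictly increasing on $(0,\infty)$. For $P\in\mathcal D_L$ the function $G_P(a)=\int\psi(y-a)P(dy)$ is continuous and nonincreasing, and it has a root $a\in[-L,L]$. Fix $\delta>0$, and let $Z=Y-a$, where $Y$ has law $P$. With $v=pr(Z\ge-\delta/2)$,

$$0=E\psi(Z)\le(1-v)\psi(-\delta/2)+v\psi(2L).$$

So $v\ge v_0>0$, where $v_0$ depends only on $\psi,\delta,L$.

For $z\in[-\delta/2,2L]$, the interval $[z,z+\delta]$ contains one of finitely many intervals $[i\delta/4,(i+1)\delta/4]$ with $i\ge1$. Hence $\psi(z+\delta)-\psi(z)\ge c_0>0$ uniformly in these $z$, and

$$G_P(a-\delta)\ge v_0c_0 .$$

In particular the root is unique. If $Q\in\mathcal D_L$ has $T(Q)\le a-\delta$, then $G_Q(a-\delta)\le0$. As $\psi$ is locally bounded, this bounds $\|P-Q\|$ from below. So $T$ is uniformly continuous on $\mathcal D_L$. Its level sets are convex by (4), and Theorem 2 applies.

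iv) For b), expectiles are sieve estimable by a). Conversely, let $T$ be coherent and sieve estimable. By positive homogeneity, $\psi(\lambda\,\cdot)$ also satisfies (14) for each $\lambda>0$. Uniqueness and right-continuity give $\psi(\lambda u)=c(\lambda)\psi(u)$ for all $u$. The function $c$ is multiplicative and nondecreasing, hence a power. Up to a positive factor,

$$\psi(u)=\gamma(u^+)^\kappa-(u^-)^\kappa,\qquad\gamma>0,$$

and $\kappa>0$ by the strict monotonicity in a).

Both the risk measure and the root of (4) are 1-Lipschitz for the supremum norm. Adding small independent uniform noise shows that they agree for all bounded variables. So the set $\{Y:E\psi(Y)\le0\}$ is convex.

We finish as in (Weber 2006). Given $y,y'$, choose $z$ with $\psi(y)+\psi(y')+\psi(z)=0$. On three events of probability $1/3$, consider the variables with values $(y,y',z)$ and $(y',y,z)$. Their average lies in the convex set above, so $2\psi((y+y')/2)\le\psi(y)+\psi(y')$. Thus $\psi$ is convex, which forces $\kappa=1$ and $\gamma\ge1$. $\square$

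**Proof of Theorem 5:** By (1), $es_\alpha$ is concave and weakly continuous on the laws on $[0,1]$. It is Lipschitz in total variation with constant $1/\alpha$.

i) For small $\eta$ let $P$ be uniform on an interval of length $\eta$, placed so that $es_\alpha(P)=1/2$. Let $P'$ be a mixture of the uniform laws on $[0,\eta]$ and $[1-\eta,1]$ with $es_\alpha(P')=1/2$. The weight of its upper component tends to $\alpha/2$ as $\eta\to0$. Put

$$Q=\frac\alpha{2-\alpha}P+\frac{2-2\alpha}{2-\alpha}P'.$$

In the limit $Q$ has mass $\alpha/(2-\alpha)$ at $1/2$ and mass $\alpha(1-\alpha)/(2-\alpha)$ at $1$. These add up to $\alpha$, and the rest is at $0$. Therefore

$$es_\alpha(Q)-\frac12\to\frac{1-\alpha}{4-2\alpha}.$$

The law $Q$ belongs to both $C_0(1/2)$ and $C_0(es_\alpha(Q))$. Lemma 4 gives the lower bound in a).

ii) Let $a=es_\alpha(P)$. The variable $(Y-a)^+$ vanishes outside an upper tail event of probability $\alpha$, on which $Y$ has conditional mean $a$. Also $(y-a)^+\le(1-a)y$ on $[0,1]$. Hence $\int(y-a)^+dP\le\alpha a(1-a)\le\alpha/4$.

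In a configuration put $\tau_{sb}=E\{|b-T(P)|\mid s,b\}$. Concavity, and (1) evaluated at $b$, give

$$b-\tau_{sb}\le es_\alpha(Q_{sb})\le b+\tfrac14+\tau_{sb}/\alpha .$$

In state $s$ guess $(es_\alpha(Q_s)-1/8)^+$. By (5) we get $\Phi(r,\tau)\le1/8+\sqrt r/\alpha+\tau/\alpha+\tau$. Theorem 1 completes a).

iii) In b), the minimizer $q_u(P)$ in (1) is unique, and it is continuous in $u$. Let $T(P)=T(P')$ and $Q=(P+P')/2$. By Theorem 2, $T(Q)=T(P)$, so $T_m$ takes the same value at all three laws. Now

$$es_u(Q)\ge\tfrac12\{es_u(P)+es_u(P')\},$$

with equality only if $q_u(P)=q_u(P')$. Hence these quantiles agree for $m$-almost all $u$, and by continuity at every support point in $(0,1)$.

Take distinct support points $u_1,\dots,u_l$. Choose nonnegative Lipschitz functions $h_0,\dots,h_l$ with disjoint supports in $(0,1)$. For $i\ge1$ let $h_i=1$ near $1-u_i$, and let $h_0\ne0$ be supported to the right of all the others. For small $t\in\mathbb R^{l+1}$,

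$$F_t(y)=y+\sum_{i=0}^lt_ih_i(y)$$

is the distribution function of a law in $\mathcal P$ with $q_{u_i}=1-u_i-t_i$, $i\ge1$. The map $t\mapsto T(F_t)$ is continuous by Theorem 2, and it is injective on $\{t_0=0\}$. Invariance of domain gives $k\ge l$. This excludes $k_0=\infty$.

If $l=k_0$, then $T_m(F_t)$ is strictly decreasing in $t_0$ when the other coordinates are fixed, since $es_u=q_u+u^{-1}\int_{q_u}^1(1-F_t)dy$. So the map is injective on a neighbourhood of $0$ in $\mathbb R^{k_0+1}$, and $k\ge k_0+1$.

iv) The functional $T=(q_{u_1},\dots,q_{u_{k_0}},T_m)$ is Lipschitz in total variation with constant $\max(1/c,1/u_1)$. Let $Q\in C_\delta(b)$. A quantile of a mixture lies between the smallest and largest quantile of the components, so $|q_{u_i}(Q)-b_i|\le\delta$. The function

$$G(P)=\sum_im(\{u_i\})\Big\{b_i+\frac1{u_i}\int(y-b_i)^+dP\Big\}$$

is affine in $P$. It differs from $T_m$ by at most $\delta/u_1$ at $Q$ and at each component of $Q$. Consequently $\rho(T(Q),b)\le(1+2/u_1)\delta$. Together with the Lipschitz property this gives condition (iii) of Theorem 2.

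For $\tau=0$ it also gives $T(Q_{sb})=b$. Guessing $T(Q_s)$ and using (5), we get $\Phi(r,0)\le\max(1/c,1/u_1)\sqrt r$. $\square$

**Proof of Proposition 1:** Let $|a-b|\ge\epsilon$, $q\in C_\delta(a)$ and $q'\in C_\delta(b)$. Each component of $q$, and hence $q$ itself, satisfies

$$q(a)-q(b)\ge\tfrac14(\epsilon-\delta)^2-4\delta\ge\epsilon^2/8$$

if $\delta$ is small enough. Likewise $q'(b)-q'(a)\ge\epsilon^2/8$. So $|q-q'|\ge\epsilon^2/8$ at $a$ or at $b$. As $q-q'$ is 8-Lipschitz, its $L^1$-norm is bounded below in terms of $\epsilon$. This proves continuity of $T$ and condition (iii) of Theorem 2.

Suppose that a score $\varphi$ as in the statement exists, with $|\varphi|\le1$. For $a\in[1/3,2/3]$, the density $p_a(y)=4/3-a+2ay-y^2$ belongs to $\mathcal P$ and has mode $a$. Let $b\ne a$ lie in the same interval, and put $\epsilon=|a-b|$ and $h(y)=2(\epsilon^2-|y-b|)^+$. Then $\int h=2\epsilon^4$. With $z=|y-b|$,

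$$(p_a+h)(b)-(p_a+h)(y)\ge z^2-2\epsilon z+2\min(z,\epsilon^2)\ge z^2/2 .$$

So $(p_a+h)/(1+2\epsilon^4)$ belongs to $\mathcal P$ and has mode $b$. Comparing expected scores under this density and under $p_a$ gives

$$0<\int\{\varphi(b,y)-\varphi(a,y)\}p_a(y)dy\le4\epsilon^4 .$$

Add the same inequality with $a$ and $b$ exchanged. With $\sigma(a)=\int\varphi(a,y)(2y-1)dy$ we obtain

$$0<(a-b)\{\sigma(b)-\sigma(a)\}\le8|a-b|^4 .$$

Thus $|\sigma(b)-\sigma(a)|\le8|a-b|^3$, so $\sigma$ is constant on $[1/3,2/3]$. This contradicts the strict inequality on the left. $\square$
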